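\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\def\mc{\mathcal}
\def\ox{\otimes}
\def\tr{\mathrm{Tr}\,}
\def\id{\mathrm{id}}
\def\one{\mathbf{1}}
\def\X{\mathsf{X}}\def\Y{\mathsf{Y}}\def\E{\mathsf{E}}\def\R{\mathsf{R}}
\def\A{\mathsf{A}}\def\B{\mathsf{B}}
\def\Rtw{R_{\leftrightarrow}}\def\Rb{R_{\leftarrow}}
\def\Ctw{C_{\leftrightarrow}}\def\Cb{C_{\leftarrow}}

\title{Perfect and locked randomness distribution\\ over quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the net rate at which a finite-dimensional quantum channel
distributes shared randomness when two-way classical communication is allowed
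but subtracted. The rate equals that of a noiseless channel with the same
input dimension if and only if the channel is a Hadamard channel, and back
communication then suffices. We also determine when the rate equals the
maximum output entropy, and give a necessary condition for it to equal the
mutual information. At the other extreme, we construct entanglement-breaking
channels of dimension $d$ whose mutual information is $(1-o(1))\log d$ and
whose randomness capacity tends to zero. Adding $O(\log\log d)$ noiseless
qubits raises that capacity to $(1-o(1))\log d$. We identify the randomness
capacity with the capacity $C_2$ of Bennett, Devetak, Shor and Smolin, so
these channels prove their conjecture that $C_2$ is incomparable with the
entanglement-assisted quantum capacity.
\end{abstract}

\section{Summary}

A quantum channel can be better at giving Alice and Bob the same random bits
than at carrying bits of Alice's choice. Garc\'ia-Patr\'on, Matthews and
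Winter \cite{GMW} made this precise by comparing the communication capacities
$\Cb,\Ctw$ with the randomness distribution capacities $\Rb,\Rtw$. The arrows
indicate back or two-way classical assistance. With $C$ the unassisted
capacity and $I$ the mutual information of the channel, they showed that
\begin{equation}\label{known}
 C\le\Cb\le\Rb\le\Rtw\le I,\qquad \Cb\le\Ctw\le\Rtw ,
\end{equation}
and that $\Rb=I$ for quantum-classical (qc) and classical-quantum (cq)
channels. In particular, any measurement with rank-one elements distributes
randomness as well as a noiseless channel does, however badly it communicates.

We consider channels with both input and output quantum. Which of them are
perfect for randomness distribution, and how good a guide is $I$ to their
capacity? All systems in this paper are finite-dimensional.

We begin in Section~\ref{sec:two} by settling the relation, left open in
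\cite{GMW}, between $\Ctw$ and the capacity $C_2$ of Bennett, Devetak, Shor
and Smolin \cite{BDSS}. In the definition of $C_2$ the auxiliary conversation
is free but must be independent of the message.

\begin{theorem}\label{thm:two}
For every channel, $C_2=\Rtw$ and $\Ctw=\Cb$.
\end{theorem}

Our first main result is proved in Section~\ref{sec:eq}. A channel is
\emph{Hadamard} if its complementary channel is entanglement-breaking
\cite{KMNR}. Equivalently, following it by a suitable measurement gives a
measurement of the input with rank-one elements.

\begin{theorem}\label{thm:eq}
Let $\mc E$ be a channel with input dimension $d$.
\begin{itemize}
\item[(a)] $\Rtw(\mc E)\le\log d$, with equality if and only if $\mc E$ is
Hadamard. In that case $\Rb(\mc E)=\log d$ too.
\item[(b)] $\Rtw(\mc E)\le\max_\theta H(\mc E(\theta))$, with equality if and
only if some maximising input $\theta$ is a mixture of pure states that have
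pure outputs. In that case the Holevo information $\chi(\mc E)$ attains the
bound too.
\item[(c)] If $\Rtw(\mc E)=I(\mc E)$, then $\mc E$ is entanglement-breaking
on the support of some input that attains $I(\mc E)$.
\end{itemize}
\end{theorem}

So the rank-one mechanism of \cite{GMW} is the only route to perfect
randomness distribution. Any entanglement preserved by the complementary
channel, even bound entanglement, costs a positive rate, whatever the
adaptivity and the number of rounds. Part (a) also extends the separation of
\cite{GMW} beyond entanglement-breaking channels.

\begin{corollary}\label{cor:sep}
Every Hadamard channel with input dimension $d$ and $\chi<\log d$ has
$\Ctw<\Rb$.
\end{corollary}

The gap $I-\Rtw$ is at most $\log d$, because $C$ is at least the coherent
information, whose maximum is at least $I-\log d$. Our second main result,
proved in Section~\ref{sec:lock}, is that nearly all of this gap can occur.

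\begin{theorem}\label{thm:lock}
For an unbounded sequence of dimensions $d$ there are entanglement-breaking
channels $\mc L$, with input and output dimension $d$, such that
\begin{align*}
 I(\mc L)&\ge\log d-O(\log\log d),\\
 \Rtw(\mc L)&=O(1/\log d).
\end{align*}
Moreover, for a noiseless quantum channel $\id$ on $O(\log\log d)$ qubits,
\[
 \Rb(\mc L\ox\id)\ge\log d-O(\log\log d).
\]
\end{theorem}

Each $\mc L$ is a qc channel followed by a cq channel, so the equality
$\Rtw=I$ fails as badly as it can under composition. The last inequality
shows that $\Rb$, $\Rtw$ and $C_2$ are far from additive, even when one factor
is noiseless.

It was conjectured in \cite[Sec.~5, note i]{BDSS} that $C_2$ is incomparable
with the entanglement-assisted quantum capacity $Q_E=I/2$. A classical bit
channel has $C_2>Q_E$, and an example with $C_2<Q_E$ was missing.
Theorems~\ref{thm:two} and~\ref{thm:lock} give channels with $C_2\to0$ and
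$Q_E\to\infty$.

\subsection{Previous work}

Randomness distillation from quantum states with one-way communication was
solved by Devetak and Winter \cite{DW}, and related to entanglement with the
environment by Koashi and Winter \cite{KW}. The ``if'' statements of
Theorem~\ref{thm:eq} are easy consequences of that circle of ideas. Our
contribution is the converse for adaptive two-way protocols.

For states with two-way communication, Lami, Regula, Wang and Wilde
\cite{LRWW} gave upper bounds based on partial transposition. Horodecki
\emph{et al.} \cite{HHH} showed that entanglement forces a deficit in the
related task of localising purity, a static counterpart of part (c). Wilde
\cite{Wilde} showed that two rounds beat one on every nontrivial qubit
isotropic state, so one-way formulas do not bound the two-way rate. With
Theorem~\ref{thm:two}, his result also rules out the route to $C_2<Q_E$
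suggested in \cite{BDSS}, which was to prove $C_2=\chi$ for a qubit
depolarising channel. Adaptive protocols for entanglement and for secret key
were recently reduced to state distillation by Singh and Wilde \cite{SW}; we
do not use that reduction.

Ding, Quek, Shor and Wilde \cite{DQSW} proved the output entropy bound for
$\Cb$. Corollary~\ref{cor:sep} uses the sharper bound on $\Cb$ from
\cite{Wilde}.

Our converse starts from a test of conditional independence, as in the work of
Tyagi and Watanabe on key agreement \cite{TW}. It uses complex interpolation
in the manner of \cite{SBT}, and Piani's observation \cite{Piani} that
separable tests behave well under tensor products. The new step is to insert
an entanglement witness into the dilation of the channel.

Theorem~\ref{thm:lock} is built on locking \cite{DHLST}, in the strong form
due to Fawzi, Hayden and Sen \cite{FHS}. That separable states can hide data
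from local observers was shown by Eggeling and Werner \cite{EW}.

\section{Definitions}

Logarithms are natural. A channel $\mc E$ from $\X$ to $\Y$ has an isometric
dilation $V:\X\to\Y\E$ and a complementary channel $\mc E^c$. We restrict $\Y$
and $\E$ to the supports of $\mc E(\one)$ and $\mc E^c(\one)$. For an input
state $\theta$ put
\[
 \psi^\theta=(\one_\R\ox V\theta^{1/2})\ket\Gamma,\qquad
 \ket\Gamma=\textstyle\sum_i\ket i_\R\ket i_\X .
\]
Then $I(\mc E)=\max_\theta I(\R:\Y)_{\psi^\theta}$.

In a {\bf protocol}, Alice and Bob start from a product state and carry out a
fixed finite sequence of steps, separated by local operations. A step is a use
of $\mc E$, or a classical message from a finite alphabet in either direction.
We write $n$ for the number of uses, $Z$ for the list of messages and
$\mc A_Z$ for its alphabet. At the end Alice outputs $J$ and Bob outputs $K$,
both finitely valued. The {\bf average input} is
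$\bar\theta=\frac1n\sum_i\theta_i$, where $\theta_i$ is the unconditional
state of the $i$th input.

Following \cite{AC2,GMW}, $\Rtw$ is the supremum of the asymptotic net rates
$(H(K)-\log|\mc A_Z|)/n$ over sequences of protocols with
$\Pr(J\ne K)\to0$ and $\log|\mc A_K|=O(n)$. The implied constant may depend
on the sequence. For $\Rb$, only Bob sends messages.

In a {\bf communication protocol}, Alice is given a message $M$ with
$\log|\mc A_M|=O(n)$, and Bob must recover it with vanishing worst-case error.
For $\Ctw$ the rate is $(\log|\mc A_M|-\log|\mc A_F|)/n$, where $F$ lists the
forward messages. For $\Cb$ there are no forward messages. For $C_2$ the rate
is $(\log|\mc A_M|)/n$, and the distribution of $Z$ must not depend on $M$.

\section{Comparing the two-way capacities}\label{sec:two}

The first half of Theorem~\ref{thm:two} is contained in the next lemma, which
is also the starting point of our converses for $\Rtw$.

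\begin{lemma}\label{lem:cmi}
Both $\Rtw(\mc E)$ and $C_2(\mc E)$ equal the supremum of $I(J:K|Z)/n$ over
all protocols with $n\ge1$.
\end{lemma}

\begin{proof}
For randomness distribution,
\[
 H(K)-\log|\mc A_Z|\le H(K|Z)\le I(J:K|Z)+H(K|J),
\]
and $H(K|J)=o(n)$ by Fano's inequality. For $C_2$, let $J=M$ be uniform and
let $K$ be Bob's estimate. Then $H(J|Z)=\log|\mc A_M|$, and Fano's inequality
applies again.

Conversely, fix a protocol and run $N$ copies side by side. To distribute
randomness, compress each batch of messages given the earlier messages, which
both parties know. This takes $NH(Z)+o(N)$ nats in total. With probability
tending to one, the execution agrees with the uncompressed one. Bob then sends
$NH(K|JZ)+o(N)$ nats by Slepian--Wolf coding, after which both know $Z^NK^N$.
The net yield per copy is
\[
 H(ZK)-H(Z)-H(K|JZ)=I(J:K|Z).
\]

For $C_2$, use secret key agreement against an observer of $Z^N$
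\cite{Maurer,AC1}. One more message from Alice gives a key of
$NI(J:K|Z)-o(N)$ nats. Bob knows it with high probability, and it is within
$o(1)$ in total variation of being uniform and independent of all messages.
Alice knows the key and the messages. By a maximal coupling she can therefore
change the key, with probability $o(1)$, so that it is exactly uniform and
independent of them. She sends $M$ encrypted with this key as a one-time pad.
\end{proof}

It remains to show that $\Ctw\le c$, where $c=\Cb(\mc E)$. If $c=0$ then
$\mc E$ is constant, and $\Ctw\le I=0$. Otherwise take a two-way communication
protocol with $n$ uses and error $\epsilon$. It implements a classical channel
from $M$ to Bob's estimate, of capacity at least
$(1-\epsilon)\log|\mc A_M|-\log2$.

Run $N$ copies side by side with an outer code for this classical channel.
Send each batch of forward messages through additional uses of $\mc E$, with a
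back-assisted code of rate approaching $c$. The number of batches is fixed, so
the total error vanishes as $N\to\infty$. The resulting protocol is
back-assisted, and hence
\[
 c\ge\frac{(1-\epsilon)\log|\mc A_M|-\log2}{n+c^{-1}\log|\mc A_F|}.
\]
This rearranges to
$cn\ge(1-\epsilon)\log|\mc A_M|-\log|\mc A_F|-\log2$. Letting $n\to\infty$ and
$\epsilon\to0$ completes the proof of Theorem~\ref{thm:two}.

\section{Attaining the entropic bounds}\label{sec:eq}

Each part of Theorem~\ref{thm:eq} pairs an entropic function $F(\theta)$ of
$\psi^\theta$ with a marginal $\omega$ of $\psi^\theta$:
\begin{center}
\begin{tabular}{c|ccc}
 & (a) & (b) & (c)\\ \hline
 $F(\theta)$ & $H(\R)$ & $H(\Y)$ & $I(\R:\Y)$\\
 $\omega$ & $\psi^\theta_{\R\E}$ & $\psi^\theta_{\Y\E}$ & $\psi^\theta_{\R\Y}$
\end{tabular}
\end{center}
Call a real affine function $\ell$ of the input state a \emph{converse
function} if $I(J:K|Z)\le n\,\ell(\bar\theta)$ for every protocol.

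\begin{proposition}\label{prop:main}
In each of the three cases, and for every $\theta$, the infimum of
$\ell(\theta)$ over converse functions is at most $F(\theta)$. It is strictly
smaller if $\omega$ is entangled.
\end{proposition}

\subsection{Converse bounds from deformed dilations}

\begin{lemma}\label{lem:int}
Let $V_\zeta:\X\to\Y\E$ be an entire function of $\zeta$, bounded on the strip
$0\le\mathrm{Re}\,\zeta\le\frac12$, with $V_0=V$. Let $\beta$ be a full-rank
state on $\Y$. Suppose that for all real $t$ we have $\|V_{it}\|\le1$ and
\begin{equation}\label{edge}
 |\bra{b\ox e}V_{1/2+it}^{\ox n}\ket a|
 \le\|a\|\,\|e\|\,\|(\beta^{1/2})^{\ox n}b\|
\end{equation}
for all $n$ and all vectors $a,b,e$ in $\X^n,\Y^n,\E^n$. Then
$\ell(\tau)=-\mathrm{Re}\,\tr\tau V^\dagger V_0'$ is a converse function,
where the prime denotes $d/d\zeta$.
\end{lemma}

\begin{proof}
Let both parties start in pure states and keep all ancillas, so that each
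message value has one Kraus operator. Let them finish by measuring their
entire memories in orthonormal bases. We take $J$ and $K$ to be these refined
outcomes, which can only increase $I(J:K|Z)$.

Fix a record $\pi=(z,j,k)$. The product of Alice's operators is a vector
$a_{z,j}$ in $\X^n$, and the product of Bob's is a linear functional
$\bra{b_{z,k}}$ on $\Y^n$. Define the vector
\[
 e_\pi(\zeta)=\bra{b_{z,k}}V_\zeta^{\ox n}\ket{a_{z,j}}\in\E^n .
\]
The record has probability $P(\pi)=\|e_\pi(0)\|^2$. If $\mc E$ were replaced
by the constant channel with output $\beta$, it would have probability
\[
 Q(\pi)=\|a_{z,j}\|^2\,\|(\beta^{1/2})^{\ox n}b_{z,k}\|^2 ,
\]
which is positive whenever $P(\pi)$ is. Under $Q$ the outputs are independent
given $Z$, so
\begin{equation}\label{test}
 I(J:K|Z)\le D(P\|Q).
\end{equation}

Consider the entire function
\[
 f(\zeta)=\sum_{\pi:P(\pi)>0}\Big(\frac{P(\pi)}{Q(\pi)}\Big)^{\zeta}
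 \langle e_\pi(0)|e_\pi(\zeta)\rangle .
\]
The direct sum of the $e_\pi(\zeta)$ is the final vector of the protocol run
with $V_\zeta$ in place of $V$ and with the record kept coherently. For
$\zeta=it$ every step is a contraction, so $|f(it)|\le1$ by Cauchy--Schwarz.
For $\zeta=\frac12+it$, (\ref{edge}) bounds each term by
$\sqrt{P/Q}\sqrt P\sqrt Q=P$, so again $|f|\le1$.

By the three-lines theorem, $|f|\le1$ on the strip. Since $f(0)=1$, it follows
that $\mathrm{Re}\,f'(0)\le0$. When we differentiate the $i$th use at
$\zeta=0$, all later steps are isometries and cancel in the inner product.
Therefore
\[
 f'(0)=D(P\|Q)+\sum_i\tr\theta_iV^\dagger V_0' .
\]
With (\ref{test}) this proves the lemma.
\end{proof}

\subsection{A witness that tensorises}

\begin{lemma}\label{lem:wit}
For each entangled bipartite state $\omega$ there is a Hermitian $\Omega$ with
the following properties.
\begin{itemize}
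\item[(i)] $\delta:=\tr\Omega\omega>0$.
\item[(ii)] $\tr\omega(G\ox\one)\Omega$ is real for every Hermitian $G$.
\item[(iii)] $\|(e^{\kappa\Omega/2})^{\ox n}(u\ox v)\|\le
e^{2n\kappa^2}\|u\|\|v\|$ for $0\le\kappa\le\frac14$, all $n$, and all vectors
$u,v$ on $n$ copies of the first and second system respectively.
\end{itemize}
Property (iii) persists if the first system is enlarged and $\Omega$ is
extended by zero.
\end{lemma}

\begin{proof}
Let $\sigma$ be the separable state nearest to $\omega$ in Hilbert--Schmidt
norm. Put
\[
 \Delta=\frac{\omega-\sigma}{\|\omega-\sigma\|_2},\qquad
 \Omega=\Delta-(\tr\Delta\sigma)\one .
\]
Then $\|\Omega\|\le2$ and $\tr\Omega\omega=\|\omega-\sigma\|_2>0$. By
convexity, $\tr\Omega\tau\le0$ for all separable $\tau$, with equality at
$\sigma$.

Rotating $\sigma$ by $e^{isG}\ox\one$ preserves separability. Differentiating
at $s=0$ gives $\tr\sigma[G\ox\one,\Omega]=0$. The same holds with $\Delta$ in
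place of $\sigma$, because $\Delta$ commutes with $\Omega$. So it holds for
$\omega$, which is (ii).

Gurvits and Barnum \cite{GB} showed that $\one+B$ is a sum of tensor products
of positive operators whenever $B$ is Hermitian and $\|B\|_2\le1$. Since
$|\tr\Delta\sigma|\le1$, the operator $T=\one+\kappa\Omega$ is such a sum.
Also $\tr T\tau\le1$ for separable states $\tau$. Both facts survive extension
by zero.

Given a separable operator on $n$ pairs, multiply by $T$ on one pair and trace
that pair out. The result is separable and has no larger trace. By induction,
$T^{\ox n}$ has expectation at most one in every separable state. Finally,
$\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ gives
$e^{\kappa\Omega}\le e^{4\kappa^2}T$, and (iii) follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

Suppose first that $\omega$ is entangled. We construct an entire family
$W_\zeta:\X\to\Y\E$ with
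\begin{equation}\label{W}
 W_0=V,\quad V^\dagger W_0'\text{ Hermitian},\quad
 \tr\theta V^\dagger W_0'=\delta .
\end{equation}
In case (b), take $\Omega$ from Lemma~\ref{lem:wit} and
$W_\zeta=e^{\zeta\Omega}V$.

In cases (a) and (c) the witness acts on $\R$, which is absent from an
adaptive protocol, so we absorb it into the dilation. Let $\Pi$ project onto
the support of $\theta$, and let $\Pi_\perp=\one-\Pi$. Apply
Lemma~\ref{lem:wit} with the support of $\psi^\theta_\R$ as first system, and
extend $\Omega$ by zero. Define $U_\zeta$ by
\[
 (\one\ox U_\zeta\theta^{1/2})\ket\Gamma=e^{\zeta\Omega}\psi^\theta,\qquad
 U_\zeta\Pi_\perp=V\Pi_\perp .
\]
For Hermitian $G$ on $\R$,
\[
 \tr G^T\theta^{1/2}V^\dagger U_0'\theta^{1/2}=\tr\omega(G\ox\one)\Omega .
\]
By (ii), $\Pi V^\dagger U_0'\Pi$ is Hermitian. By (i),
$\tr\theta V^\dagger U_0'=\delta$. To correct the off-diagonal block, put
\[
 B=(\Pi_\perp V^\dagger U_0')^\dagger=\Pi B\Pi_\perp,\qquad
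 W_\zeta=U_\zeta(\one+\zeta B).
\]
Then $V^\dagger W_0'=\Pi V^\dagger U_0'\Pi+B+B^\dagger$, and (\ref{W}) holds.

In all cases (\ref{W}) gives $W_{it}^\dagger W_{it}=\one+O(t^2)$ near $t=0$,
and $\|W_\zeta\|$ grows at most linearly on the strip. So there is $\mu\ge4$,
depending only on $\mc E$ and $\theta$, such that
\begin{equation}\label{mu}
 \|W_{it}\|\le e^{\mu t^2}\quad\text{for all real }t.
\end{equation}
Fix $0<\kappa\le\frac14$ with $2\mu\kappa^2<\kappa\delta$.

Next choose a full-rank input $\alpha$. If $\theta$ has full rank, take
$\alpha=\theta$. Otherwise take
$\alpha=(1-\eta)\theta+\eta\,\Pi_\perp/\tr\Pi_\perp$. In cases (a) and (c),
$\|\alpha^{-1/2}B\alpha^{1/2}\|=O(\sqrt\eta)$, and we take $\eta$ small enough
that this norm is at most $\kappa$. Put $\beta=\mc E(\alpha)$,
$\gamma=\mc E^c(\alpha)$ and $s(\zeta)=e^{\mu\kappa^2(\zeta^2-2\zeta)}$, and
define
\[
 V_\zeta=s(\zeta)\times
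 \begin{cases}
 W_{\kappa\zeta}\,\alpha^\zeta&\text{(a)},\\
 \beta^\zeta\,W_{\kappa\zeta}&\text{(b)},\\
 (\beta^\zeta\ox\gamma^{-\zeta})\,W_{\kappa\zeta}\,\alpha^\zeta&\text{(c)}.
 \end{cases}
\]
This family is bounded on the strip, and $\|V_{it}\|\le1$ by (\ref{mu}).

We now check (\ref{edge}) at $\zeta=\frac12+it$, where
\begin{equation}\label{s}
 |s(\zeta)|=e^{-\mu\kappa^2(3/4+t^2)}\le e^{-\kappa^2(3+t^2)} .
\end{equation}
Let $b'=(\beta^{\bar\zeta})^{\ox n}b$, which has the same norm as
$(\beta^{1/2})^{\ox n}b$. In case (b), the matrix element without the factor
$s(\zeta)^n$ is $\bra{b'\ox e}(e^{\kappa\zeta\Omega}V)^{\ox n}\ket a$. By
(iii) its modulus is at most $e^{2n\kappa^2}\|a\|\|b'\|\|e\|$, and (\ref{s})
gives (\ref{edge}).

In cases (a) and (c), write
$W_{\kappa\zeta}\alpha^\zeta=U_{\kappa\zeta}\alpha^{1/2}S$, where
$S=\alpha^{-1/2}(\one+\kappa\zeta B)\alpha^\zeta$. Then
\begin{equation}\label{S}
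 \|S\|\le1+\kappa^2|\zeta|\le e^{\kappa^2(1+t^2)} .
\end{equation}
Since $\Omega$ was extended by zero, we also have
$(\one\ox U_{\kappa\zeta}\alpha^{1/2})\ket\Gamma
=e^{\kappa\zeta\Omega}\psi^\alpha$. Let $a'\in\R^n$ be the complex conjugate
of $S^{\ox n}a$. Without the factor $s(\zeta)^n$, the matrix elements are
\begin{align*}
 \text{(a)}\quad&\langle a'\ox b\ox e\,|\,
   (e^{\kappa\zeta\Omega}\psi^\alpha)^{\ox n}\rangle,\\
 \text{(c)}\quad&\langle a'\ox b'\ox e\,|\,
   (e^{\kappa\zeta\Omega}\gamma^{-\zeta}\psi^\alpha)^{\ox n}\rangle .
\end{align*}
In (a), contracting $(\psi^\alpha)^{\ox n}$ with $b$ leaves a vector of norm
$\|b'\|$, and we apply (iii) to $a'\ox e$. In (c), contracting
$(\gamma^{-\zeta}\psi^\alpha)^{\ox n}$ with $e$ leaves a vector of norm
$\|e\|$, and we apply (iii) to $a'\ox b'$. Both moduli are therefore at most
$e^{2n\kappa^2}\|a'\|\|b'\|\|e\|$. Now (\ref{s}) and (\ref{S}) give
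(\ref{edge}).

Lemma~\ref{lem:int} yields a converse function with
\[
 \ell(\theta)=F_\alpha-\kappa\delta+2\mu\kappa^2 .
\]
Here $F_\alpha$ is $-\tr\theta\log\alpha$ in case (a) and
$-\tr\mc E(\theta)\log\beta$ in case (b). In case (c) it is the sum of these
two and $\tr\mc E^c(\theta)\log\gamma$. For any channel $\mc N$,
\[
 0\le D(\mc N(\theta)\|\mc N(\alpha))\le D(\theta\|\alpha)\le-\log(1-\eta).
\]
So $F_\alpha\to F(\theta)$ as $\eta\to0$, while $\kappa,\delta,\mu$ stay
fixed. Thus $\ell(\theta)<F(\theta)$ for small $\eta$.

If $\omega$ is separable, the same argument with $\Omega=0$ and $\kappa=0$
gives $\ell(\theta)=F_\alpha$. This proves the proposition.

\subsection{Proof of Theorem~\ref{thm:eq}}

By Lemma~\ref{lem:cmi} there are protocols with $I(J:K|Z)/n\to\Rtw(\mc E)$.
Pass to a subsequence whose average inputs converge to some $\theta$. Then
$\Rtw(\mc E)\le\ell(\theta)$ for every converse function.
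Proposition~\ref{prop:main} gives $\Rtw(\mc E)\le\max F$ in each case.
Equality requires that $\theta$ maximise $F$ and that $\omega$ be separable.

In case (a) the only maximiser is $\one/d$. Then $\omega$ is the Choi state of
$\mc E^c$, which is separable exactly when $\mc E$ is Hadamard. Conversely,
suppose it is separable. Bob holds its purification, so some measurement
$\mc M$ on $\Y$ leaves $\R\E$ in a pure product state for every outcome. The
qc channel $\mc M\circ\mc E$ then has mutual information at least
$H(\R)=\log d$. By the qc theorem of \cite{GMW},
$\Rb(\mc E)\ge I(\mc M\circ\mc E)\ge\log d$.

In case (b), $\omega=V\theta V^\dagger$. The vectors in any pure-state
decomposition of $\omega$ lie in the range of $V$. Hence $\omega$ is separable
exactly when $\theta$ is a mixture of pure states with pure outputs. Such an
ensemble has Holevo quantity $H(\mc E(\theta))$, and $\chi\le\Rtw$.

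In case (c), separability of $\psi^\theta_{\R\Y}$ says that $\mc E$ is
entanglement-breaking on the support of $\theta$. This completes the proof.

\subsection{Communication over Hadamard channels}

To prove Corollary~\ref{cor:sep} it is enough, by Theorems~\ref{thm:two}
and~\ref{thm:eq}, to show that $\Cb=\log d$ implies $\chi=\log d$. We use
Wilde's bound \cite{Wilde} in the form
\begin{equation}\label{wilde}
 \Cb(\mc E)\le\max\Big\{H(\mc E(\theta))
 -\sum_up_u\big[H(\mc E(\theta_u))-f_u\big]\Big\}.
\end{equation}
The maximum is over ensembles $\theta=\sum_up_u\theta_u$ of mixed inputs, and
$f_u$ is the entanglement of formation $E_F$ of $\psi^{\theta_u}_{\R\Y}$.

For completeness, here is a derivation. Let $\A,\B$ be the parties' memories.
The sum $I(M:\B)+E_F(\A:\B|M)$ starts at zero and does not increase under
local operations or feedback. Before a channel use, decompose the state of
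$\A\X\B$ given $M$ optimally for $E_F$. Label the resulting pure states by $u$
and their input marginals by $\theta_u$. The first term grows by at most
$H(\Y)-\sum_up_uH(\Y|\B)_u$. For each $u$, some rank-one measurement on $\E$
has an outcome $O$ with $H(\Y|O)_u=f_u$, so
\[
 E_F(\A:\B\Y)_u\le H(\B\Y|O)_u\le H(\B\Y)_u-I(O:\Y)_u .
\]
The second term therefore grows by at most
$\sum_up_u[H(\Y|\B)_u-I(O:\Y)_u]$. Adding the increments and using Fano's
inequality gives (\ref{wilde}).

By data processing, the expression in (\ref{wilde}) is at most
$H(\theta)-\sum_up_u[H(\theta_u)-f_u]$, and $f_u\le H(\theta_u)$. If
$\Cb=\log d$, a maximising ensemble must have $f_u=H(\theta_u)$ for all $u$.
Then no measurement of $\E$ reveals anything about $\R$, so
$\psi^{\theta_u}_{\R\E}$ is a product state. Every pure input in the support
of $\theta_u$ consequently has output entropy
$H(\E)=H(\mc E(\theta_u))-f_u$. Refining the ensemble into pure states gives
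$\chi=\log d$, as required.

For example, the optimal $1\to2$ qubit cloner is Hadamard \cite{Bradler} and
has positive quantum capacity. Its Holevo information is $2/3$ of a bit. It
distributes one full bit of randomness per use, but communicates strictly less
even with two-way assistance.

\section{Locked channels}\label{sec:lock}

The channels of Theorem~\ref{thm:lock} measure the input and prepare a state
determined by the outcome. We arrange that neither party alone can learn the
outcome, and show that talking to each other does not help.

\subsection{Locked measurements}

Given unitaries $U_1,\dots,U_L$ on $\mathbb C^q\ox\mathbb C^r$, define the
rank-$r$ projectors
\[
 P_w=U_g^\dagger(\ket x\bra x\ox\one)U_g,\qquad w=(g,x).
\]
The operators $P_w/L$ form a measurement with $Lq$ outcomes. Call a
measurement \emph{$\eta$-locked} if, for every input state, its outcome is
within $\eta$ of uniform in total variation.

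\begin{lemma}[Fawzi, Hayden and Sen \cite{FHS}]\label{lem:fhs}
For $0<\eta<\frac12$ and $r=\lceil4/\eta^2\rceil$ there is
$L=O(\eta^{-2}\log(1/\eta))$ such that, for every $q$, some choice of
unitaries makes this measurement $\eta$-locked.
\end{lemma}

\begin{proof}
Take independent Haar unitaries and fix a unit vector $a$. Each
$\bra aP_w\ket a$ has mean $1/q$ and variance at most $1/(q^2r)$. The expected
distance from uniform is thus at most $1/(2\sqrt r)\le\eta/4$. The distance is
an $L^{-1/2}$-Lipschitz function of $(U_1a,\dots,U_La)$. By concentration on
products of spheres \cite{Ledoux}, it exceeds $\eta/2$ with probability at
most $e^{-cLqr\eta^2}$, for a universal $c>0$. It is also $1$-Lipschitz in
$a$. A union bound over an $\eta/4$-net of size at most $(12/\eta)^{2qr}$
handles all pure states, and convexity handles mixed states.
\end{proof}

\subsection{The construction}

Let $q$ be large and $\eta=(\log q)^{-2}$. Take $r$ and $L$ from
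Lemma~\ref{lem:fhs}, and put $q_0=\lceil4L^2/\eta\rceil$. We use two
$\eta$-locked measurements. The first, $\{P_w/L\}$, acts on a data system of
dimension $d_1=qr$. The second, $\{P'_v/L\}$, acts on a key system of
dimension $d_0=q_0r$, and we label its outcomes by $v\in\mathbb Z_{Lq_0}$.

For shifts $s_1,\dots,s_L\in\mathbb Z_{Lq_0}$ to be chosen later, define
\[
 \mc L(\rho)=\sum_{w=(g,x)}\sum_v
 \frac{\tr(P_w\ox P'_v)\rho}{L^2}\;\frac{P_w\ox P'_{v+s_g}}{r^2}.
\]
Its dimension is $d=d_1d_0$. The numbers $r,L,d_0$ are bounded by powers of
$\log q$, so $\log q=\log d-O(\log\log d)$.

The internal outcome $W=(w,v)$ takes $m=L^2qq_0$ values. The Choi state of
$\mc L$ has maximally mixed marginals and rank at most $mr^4=L^2r^2d$. Hence
\[
 I(\mc L)\ge2\log d-\log(L^2r^2d)=\log d-O(\log\log d).
\]

\subsection{The converse}

Take any protocol over $\mc L$, and let $W_i$ be the internal outcome of the
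$i$th use. Given $Z$ and $W^n$, the outputs $J$ and $K$ are independent.
Writing $\Pi_i$ for the record consisting of $Z$, $K$ and all $W_j$ with
$j\ne i$, we obtain
\begin{align}
 I(J:K|Z)&\le I(W^n:K|Z)\nonumber\\
 &\le\sum_{i=1}^n\big[\log m-H(W_i|\Pi_i)\big].\label{sum}
\end{align}

Fix $i$, and write $\mc L(\rho)=\sum_y(\tr E_y\rho)\,\sigma_y$ with
$y=(w,v)$. Once a value $\pi$ of $\Pi_i$ is fixed, everything except the $i$th
use is a product of local completely positive maps. So there are positive
operators $A_\pi$ on $\X$ and $B_\pi$ on $\Y$ with
\[
 \Pr(W_i=y,\Pi_i=\pi)=(\tr E_yA_\pi)(\tr\sigma_yB_\pi).
\]
The numbers $Q(\pi)=(\tr A_\pi)(\tr B_\pi)/d$ sum to one, since they are the
probabilities obtained when the $i$th use is replaced by the completely
depolarising channel. For $Q(\pi)>0$, the joint probability is
$Q(\pi)\alpha_y\beta_y/m$, where
\[
 \alpha_y=m\frac{\tr E_yA_\pi}{\tr A_\pi},\qquad
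 \beta_y=d\,\frac{\tr\sigma_yB_\pi}{\tr B_\pi}.
\]

The measurement $\{E_y\}$ is $2\eta$-locked, as one sees by measuring its two
factors in turn. The operators $d\sigma_y/m$ are the same measurement with its
outcomes permuted. Therefore $\alpha_y/m$ and $\beta_y/m$ are both probability
distributions within $2\eta$ of uniform.

Although $\alpha_y\beta_y$ can be very large, it is seldom much less than one.
For nonnegative $\alpha,\beta$,
\[
 (1-\alpha\beta)_+\le(1-\alpha)_++(1-\beta)_+ .
\]
The total variation distance between the normalised distributions $Q(\pi)/m$
and $\Pr(W_i=y,\Pi_i=\pi)$ is thus
\[
 \sum_\pi Q(\pi)\,\frac1m\sum_y(1-\alpha_y\beta_y)_+\le4\eta .
\]

At distance $\epsilon$, the conditional entropies of an $m$-valued variable
differ by $O(\epsilon\log(m/\epsilon))$, whatever the size of the conditioning
variable \cite{Winter}. Each term of (\ref{sum}) is therefore
$O(\eta\log(m/\eta))=O(1/\log d)$. Lemma~\ref{lem:cmi} gives
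$\Rtw(\mc L)=O(1/\log d)$, for every choice of shifts.

\subsection{Unlocking with a few qubits}

Let $\id$ have dimension $d_0$. Alice prepares a maximally entangled pair,
puts one half into the key input of $\mc L$, and sends the other through
$\id$. Given $g$, Bob then holds $\omega_{s_g}$, where
\[
 \omega_s=\frac1{Lq_0r^2}\sum_v(P'_v)^T\ox P'_{v+s}.
\]
The support projector $T_s$ of $\omega_s$ has rank at most $Lq_0r^2$, and the
average of $\omega_s$ over $s$ is $\one/d_0^2$. For independent uniform $s$
and $s'$, the mean of $\tr T_{s'}\omega_s$ is thus at most $L/q_0$.

By the Hayashi--Nagaoka inequality \cite{HN}, the square-root measurement
built from $T_{s_1},\dots,T_{s_L}$ misidentifies $g$ with probability at most
$4\sum_{g'\ne g}\tr T_{s_{g'}}\omega_{s_g}$. The index $g$ is uniform.
Averaging over random shifts shows that some choice has error probability at
most $4L^2/q_0\le\eta$. We fix that choice.

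Bob uses his estimate $\hat g$ to measure the data output with
$\{P_{\hat g,x}\}_x$. His result $\hat w$ equals $w$ whenever $\hat g=g$. This
turns one use of $\mc L\ox\id$ into a qc channel from the data input to
$\hat w$. If that input is maximally entangled with $\R$, then
$I(\R:w)=\log d_1-\log r=\log q$. By the qc theorem of \cite{GMW} and Fano's
inequality,
\begin{align*}
 \Rb(\mc L\ox\id)&\ge I(\R:\hat w)\ge I(\R:w)-H(w|\hat w)\\
 &\ge\log q-\eta\log(Lq)-\log2 .
\end{align*}
This is $\log d-O(\log\log d)$, which completes the proof of
Theorem~\ref{thm:lock}.

\section{Conclusion}

The input entropy, the output entropy and the mutual information each bound
two-way randomness distribution. Each can be attained only if a corresponding
pair among reference, output and environment is unentangled. For the first two
bounds this is also sufficient, which gives Hadamard channels an operational
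meaning: they are exactly the channels that are perfect for this task. For the
third it is far from sufficient, since almost all the mutual information of an
entanglement-breaking channel can be out of reach of any classical
conversation.

We have not characterised the channels with $\Rtw=I$, and we have no
single-letter formula for $\Rtw$. Its value for the qubit depolarising channel
remains open.

\end{document}
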